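# Theory Patching in One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Argamon-Engelson and Koppel that a parity-definite domain theory can be patched in polynomial time when each open component can be disabled on any set of examples. The patch can be written down at once: disable the even components on the positive examples and the odd components on the negative ones. One induction shows that if this patch fails, every patch fails. We also show that the hypothesis on revisions is needed for antecedent literals. If these can only be kept or deleted, as the original formal definitions provide, the theorem is equivalent to P = NP. For that case we give an algorithm that is exponential only in the number of open literals whose clause and head are both closed. Finally, we prove directly that patching and stability are polynomially equivalent, and we obtain the first-order version of the theorem without the restriction to ground facts.

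## 1. Introduction

In this paper we return to *theory patching*, the task of making a logical theory agree with labeled examples by revising only those components that have been declared open. The main theorem of Argamon-Engelson and Koppel (1998, Theorem 4), whom we cite as AK, is that this task is tractable for *parity-definite* theories under unrestricted revision.

AK's proof treats the open components one at a time. It reduces patching to finding a *benign* revision of one component, reduces that to testing the *stability* of examples, and tests stability by evaluating a most general and a most specific revision of the theory. We observe that these two extreme revisions already form a patch: use the first on the positive examples and the second on the negative ones. Both reductions then disappear. For $m$ examples and open set $\Omega$, the $2m|\Omega|$ stability tests are replaced by $m$ evaluations of the theory.

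The theorem has two readings, which differ when antecedent literals are open.

- In AK's concluding section, the hypothesis is that *every* open component can be disabled on an arbitrary set of examples. We prove this statement in full, allowing negation, shared subtheories, and closed components of undefined parity.
- In AK's formal definitions and algorithm, this holds for clauses and propositions, but an open literal can only be kept or deleted. We do not prove the theorem in full under this reading, because we show that it is then false unless P = NP. We do prove it whenever each open literal lies in an open clause or in a clause with an open head, with logarithmically many exceptions allowed.

Our ingredients come from earlier work. The NAND representation of a theory, and the link between parity and monotonicity, are due to Koppel, Feldman, and Segre (1994). Stable examples were studied by Engelson and Koppel (1995), and the two extreme revisions appear in AK's Lemma 1. Giving a monotone variable its favorable value is the idea behind the pure literal rule (Davis & Putnam, 1960), and it is standard in Boolean synthesis (Akshay, Chakraborty, Goel, Kulal, & Shah, 2018, Proposition 1). Our hardness construction is a propositional form of the one in AK's Theorems 7 and 8, and Greiner (1999) gives related hardness results for revising rules and antecedents. The only result we use without proof is the NP-completeness of SET SPLITTING.

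Section 2 treats propositional theories. The new proof is in Section 2.3 and depends only on the definitions of Section 2.1. Section 3 carries the results over to first-order theories.

## 2. Propositional Theory Patching

We first fix the definitions and show that deletion-only literals make patching hard. We then prove the main theorem, extend it to such literals in Section 2.4, and relate patching to stability in Section 2.5.

### 2.1 Defining the problem

#### 2.1.1 Theories

A **theory** $\Gamma$ is a finite, cycle-free set of clauses $p \leftarrow x_1 \land \cdots \land x_t$, where the $x_i$ are literals and negation is read as failure. Certain propositions, which head no clause, are **primitive**. Exactly one non-primitive proposition, the **root** $r$, occurs in no body. An **example** $E$ assigns 0 or 1 to each primitive proposition, and $\Gamma(E)$ is the resulting truth value of $r$.

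The **components** of $\Gamma$ are its propositions, its clauses, and the individual occurrences of literals in bodies. We write $|\Gamma|$ for their number. The **inputs** of a proposition are the clauses it heads, the inputs of a clause are its literals, and the input of a literal is its proposition.

Give each proposition and literal its truth value, and give a clause the value 1 when it *fails* to fire. Then a positive literal copies its input, while a negative literal, a clause, and a non-primitive proposition each compute the NAND of their inputs. Put $\varepsilon(c)=+1$ if $c$ copies and $\varepsilon(c)=-1$ if $c$ computes a NAND. Thus $c$ is nondecreasing in its inputs when $\varepsilon(c)=+1$, and nonincreasing when $\varepsilon(c)=-1$.

#### 2.1.2 Revisions

**Definition 1** *A **patchable theory** $\langle\Gamma,\Omega\rangle$ is a theory together with a set $\Omega$ of **open** components, none of them a primitive proposition. The remaining components are **closed**.*

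A revision **disables** an open component on some set of examples. A disabled proposition or literal is true, and a disabled clause does not fire, so in every case the component gets the value 1. **Deletion** disables a component on all examples. Following AK, we identify a revision with its disabling set. Several revisions to one component act as the union of their sets.

An open component is **free** if every disabling set is permitted. Open clauses and propositions are always free. To disable one on a set $X$, define a new proposition $q$ by one clause for each member of $X$, with that example's full truth assignment as the body. Then add $\neg q$ to the clause, or add $p\leftarrow q$ for the proposition $p$.

An open literal is either free or **rigid**, the latter meaning that it can only be kept or deleted. (A free literal $x$ is revised by replacing it with a new proposition $u$, defined by $u\leftarrow x$ and $u\leftarrow q$.) In the first reading of AK's theorem no literal is rigid, and in the second all open literals are.

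For $A\subseteq\Omega$ and a given example $E$, let $v_A(c)$ be the value of $c$ when the members of $A$ are set to 1 and all other components are evaluated as usual. Write $\Gamma_A(E)=v_A(r)$. This can be computed in time $O(|\Gamma|)$.

#### 2.1.3 Patching

A theory $\Gamma'$ is **obtainable** if it results from choosing a permitted disabling set for each open component. Then $\Gamma'(E)=\Gamma_A(E)$, where $A$ is the set of components disabled on $E$.

**Definition 2** *The problem $PPATCH(\Gamma,\Omega,\mathcal E)$ is:*

**Given:** *a patchable theory and a set $\mathcal E$ of $m\ge1$ labeled examples $\langle E,l\rangle$, with $l\in\{0,1\}$,*

**Find:** *a **repair**, that is, an obtainable $\Gamma'$ with $\Gamma'(E)=l$ throughout $\mathcal E$, or FAIL if there is none.*

Our time bounds refer to finding the disabling sets. Writing them out as clauses takes a further $O(m|\Gamma|)$ steps per open component.

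### 2.2 Hardness

We begin by showing why rigid literals must be excluded from the main theorem.

**Theorem 1 (Propositional hardness)** *With rigid literals, deciding whether a repair exists is NP-hard, even for negation-free theories in which only literals are open.*

**Proof.** SET SPLITTING asks, given nonempty sets $S_1,\dots,S_t\subseteq\{1,\dots,n\}$, whether some $D\subseteq\{1,\dots,n\}$ meets every $S_j$ and contains none of them. It is NP-complete (Garey & Johnson, 1979, problem SP4). Take the following theory, with primitives $a_i,b_i$ and the underlined literals open and rigid:

$$r\leftarrow q_1\land\cdots\land q_n,\qquad r\leftarrow q_i\land b_i,\qquad q_i\leftarrow \underline{a_i}\qquad(1\le i\le n).$$

For each $j$, include a positive example whose true primitives are $\{b_i: i\in S_j\}$ and a negative example whose true primitives are $\{a_i: i\notin S_j\}$.

Suppose we delete the literals $a_i$ with $i\in D$. On the positive example, $q_i$ holds exactly when $i\in D$, so $r$ holds exactly when $D$ meets $S_j$. On the negative example, only the first clause can prove $r$, and it does so exactly when $S_j\subseteq D$. Hence the repairs correspond exactly to the splitting sets. □

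> **Example.** Take the sets $\{1,3\},\{2,4\},\{3,4\}$, which are split by $D=\{1,4\}$. AK's algorithm deletes a literal whenever each example, taken alone, can still be classified correctly afterwards. If it treats $a_1$ and $a_2$ first, it deletes both. The negative examples then require keeping $a_3$ and $a_4$, while a positive example requires deleting one of them. So the algorithm fails on a repairable instance.

The faulty step is at the end of AK's proof of their Theorem 3, which passes from repairs for the separate examples to a repair for all of them together. A rigid literal forces one decision on all examples, so this inference is not valid.

### 2.3 Tractability

The parity of a component records the direction in which it influences the root. We write $+1$ for *even*, $-1$ for *odd*, and $0$ for *undefined*. In this notation, AK's Definitions 8 and 10 read as follows.

**Definition 3** *The root has **parity** $s(r)=+1$, and primitive propositions have parity $0$. For any other component $d$, consider the numbers $\varepsilon(c)s(c)$ for all $c$ having $d$ as an input. If they agree, $s(d)$ is their common value, and otherwise $s(d)=0$. A patchable theory is **parity-definite** if every open component has nonzero parity.*

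Negation-free theories are parity-definite. Parities can be computed in one pass from the root, and by definition

$$s(c)=\varepsilon(c)\,s(d)\quad\text{whenever $d$ is an input of $c$ and } s(d)\neq0. \tag{1}$$

**Theorem 2 (Propositional tractability)** *If $\langle\Gamma,\Omega\rangle$ is parity-definite and all open components are free, then $PPATCH$ is solvable in time $O(m|\Gamma|)$.*

The proof needs one lemma.

**Lemma 1** *Let $A,B\subseteq\Omega$. If all members of $B\setminus A$ are even and all members of $A\setminus B$ are odd, then $\Gamma_A(E)\le\Gamma_B(E)$ for every $E$.*

**Proof.** Put $\delta(c)=v_B(c)-v_A(c)$. We show, by induction upward from the primitives, that $\delta(c)\ne0$ implies $\delta(c)=s(c)$. This suffices, since $s(r)=+1$.

Let $\delta(c)\neq0$, so that $c$ is neither primitive nor in $A\cap B$. If $c\in B\setminus A$, then $\delta(c)=+1=s(c)$. If $c\in A\setminus B$, then $\delta(c)=-1=s(c)$. Otherwise $c$ is computed from its inputs in both evaluations, monotonically in the direction $\varepsilon(c)$, so $\delta(c)=\varepsilon(c)\delta(d)$ for some input $d$. By induction $s(d)=\delta(d)\neq0$, and (1) gives $\delta(c)=s(c)$. □

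**Proof of Theorem 2.** Let $\Omega_1$ be the set of even open components and $\Omega_0$ the set of odd ones. They partition $\Omega$, so Lemma 1 gives

$$\Gamma_{\Omega_0}(E)\;\le\;\Gamma_A(E)\;\le\;\Gamma_{\Omega_1}(E)\qquad\text{for all }A\subseteq\Omega. \tag{2}$$

Consider the following algorithm.

**PATCH**$(\Gamma,\Omega,\mathcal E)$

1. If some example carries both labels, or $\Gamma_{\Omega_l}(E)\ne l$ for some $\langle E,l\rangle\in\mathcal E$, return FAIL;
2. Else disable $\Omega_1$ on exactly the positive examples and $\Omega_0$ on exactly the negative ones, and return the result.

By (2), if $\Gamma_{\Omega_l}(E)\neq l$ then no obtainable theory gives $E$ the label $l$. Hence FAIL is returned only when there is no repair. In Step 2, the set disabled on an example labeled $l$ is exactly $\Omega_l$, so Step 1 has verified that the result is a repair. The work consists of computing parities, radix-sorting the examples to find conflicting labels, and $m$ evaluations. □

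> **Example.** Take the clauses $r\leftarrow g\land\neg h$, $\;g\leftarrow a$, and $h\leftarrow b$, with the propositions $g$ (even) and $h$ (odd) open. The patch adds $g\leftarrow\text{POS}$ and $h\leftarrow\text{NEG}$, where POS and NEG list the positive and the negative examples. If the labels do not conflict, it fails only when some positive example satisfies $b$, and no revision can cover such an example.

### 2.4 Rigid literals

The same patch handles most rigid literals. Call a rigid literal **exposed** if both its clause and the head of that clause are closed. All the open literals in Theorem 1 are exposed.

**Theorem 3** *If $\langle\Gamma,\Omega\rangle$ is parity-definite and has $k$ exposed literals, then $PPATCH$ is solvable in time $O(2^k m|\Gamma|)$.*

**Proof.** We may assume that no example carries both labels. Let $\Omega_1$ and $\Omega_0$ now be the sets of even and odd *free* components. By Lemma 1, exactly as above, there is a repair whose set of deleted rigid literals is $D$ if and only if

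$$\Gamma_{D\cup\Omega_l}(E)=l\qquad\text{for all }\langle E,l\rangle\in\mathcal E. \tag{3}$$

In that case, deleting $D$ and applying Step 2 gives a repair.

Suppose that $D$ satisfies (3). Let $x$ be a rigid literal in a clause $C$ with head $p$, and let $j=1$ if $x$ is even and $j=0$ if it is odd. By (1), $s(p)=s(x)=-s(C)$. Also, $x$ is an input only of $C$, and $C$ is an input only of $p$.

- If $C$ is open, we may add $x$ to $D$. On examples labeled $1-j$, the clause $C$ is disabled, so $x$ has no effect. On examples labeled $j$, Lemma 1 shows that the root keeps the value $j$.
- If $C$ is closed and $p$ is open, we may remove $x$ from $D$. On examples labeled $j$, the proposition $p$ is disabled, so $x$ has no effect. On examples labeled $1-j$, Lemma 1 shows that the root keeps the value $1-j$.

So we can delete all literals of the first kind, keep all those of the second kind, and test (3) for the $2^k$ choices on the exposed literals. □

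### 2.5 Patching and stability

Although the proofs above make no use of stability, AK's results about it also have short proofs. They hold with both free and rigid literals.

**Definition 4** *The problem $PSTABLE(\Gamma,\Omega,E)$ is to decide whether all obtainable theories give $E$ the same value, in which case $E$ is **stable**, and if so to report that value.*

Every $A\subseteq\Omega$ can be disabled by deletions, so $E$ is stable exactly when $\Gamma_A(E)$ does not depend on $A$. For parity-definite theories, comparing the two ends of (2) decides this in linear time, which is AK's Lemma 1. The next theorem is their Corollary 1.

**Theorem 4** *For arbitrary patchable theories, $PPATCH$ and $PSTABLE$ are polynomial-time Turing reducible to each other.*

**Proof.** An example $E$ is stable, with value $\Gamma(E)$, exactly when $\{\langle E,1-\Gamma(E)\rangle\}$ has no repair.

For the converse, consider first a single labeled example $\langle E,l\rangle$. One stability query tells us whether some set $A$ of open components has $\Gamma_A(E)=l$. If none does, return FAIL. Otherwise go through the open components, closing each one if such a set still exists without it. The set left open contains a suitable $A$. It equals $A$, since a component outside $A$ would have been closed in its turn. Deleting it gives a repair.

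For general $\mathcal E$, the effect of a patch on the training examples is described by one bit per rigid literal and one bit per pair of a free component and an example. The evaluation rules give a polynomial-size NAND circuit that tests whether these bits describe a repair. Write this circuit as a theory rooted at its output, with a single primitive $z$, as follows. A gate $g$ with inputs $h_i$ becomes the clauses $g\leftarrow\neg h_i$, an input bit $y$ becomes $y\leftarrow\underline z$ with the literal open, and the constant 0 becomes $z$. On the example $z=0$, deleting an open literal sets its bit to 1. Label this example positive and apply the single-example procedure. □

The theory built in the last step need not be parity-definite, even if $\Gamma$ is. This is why the equivalence does not yield tractability in the presence of rigid literals.

**Corollary 1** *$PPATCH$ for parity-definite theories with rigid literals is solvable in polynomial time if and only if P = NP.*

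**Proof.** One direction is Theorem 1. For the other, instability is witnessed by a set $A$ with $\Gamma_A(E)\neq\Gamma(E)$. So P = NP makes $PSTABLE$ polynomial, and Theorem 4 applies. □

## 3. First-Order Theory Patching

### 3.1 Defining the problem

AK's first-order tractability result (their Theorem 9) concerns **quasi-propositional** theories. Such a theory is non-recursive and function-free, and has a root $R(x_1,\dots,x_n)$. Some predicates are defined by bodiless **facts**. Outside the facts, every atom has the argument vector $(x_1,\dots,x_n)$.

An example is now a tuple of constants, and an open clause or predicate can be disabled on any set of tuples. Parity and free, rigid, and exposed components are defined as before. The resulting patching problem is called $FPATCH$.

### 3.2 Hardness

AK assume that all facts are ground. This does not remove the difficulty caused by rigid literals.

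**Theorem 5 (First-order hardness)** *With rigid literals, $FPATCH$ is NP-hard for negation-free quasi-propositional theories having only ground facts.*

**Proof.** In the construction of Theorem 1, give every proposition the single argument $x$. Name each training example by a new constant $e$, and add the facts $a_i(e)$ and $b_i(e)$ for exactly the primitives true in it. Each set of deletions classifies the examples as before. □

### 3.3 Tractability

Conversely, the positive result does not need ground facts.

**Theorem 6 (First-order tractability)** *For parity-definite quasi-propositional theories with arbitrary facts and $k$ exposed literals, $FPATCH$ is solvable in time $2^k$ times a polynomial in the input size. In particular, it is solvable in polynomial time when all open components are free.*

**Proof.** Evaluating $R(E)$ involves only atoms of the form $P(E)$. Regard each predicate as a proposition. Regard each fact as a clause whose body is one closed literal, for a new primitive that is true when $E$ is an instance of the fact. These primitives can be evaluated in polynomial time by matching, and the evaluation rules of Section 2.1 then apply unchanged.

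The proofs of Lemma 1 and Theorems 2 and 3 use only two properties of examples: each determines the values of the primitives, and a free component can be disabled on any chosen set of them. Tuples have both properties, so the same proofs apply, with conflicting labels checked on the tuples themselves. □

## 4. Conclusions

In a parity-definite theory, the best way to treat a free component on an example depends only on the parity of the component and the label of the example. This single observation proves the tractability theorem in both its propositional and its quasi-propositional form. The argument stops at exposed literals, each of which imposes one choice on all examples, and Theorem 1 shows that no polynomial algorithm can handle these in general unless P = NP. Like AK's theorem, our result concerns only agreement with the training set. The patch memorizes the labels, and finding repairs that are small or that generalize well is a separate problem.
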